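\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=.9in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\def\qed{\mbox{\rule[0pt]{1.3ex}{1.3ex}}}

\begin{document}

\title{Penalized likelihood estimation with partly interval censoring\\ and a short proof of its consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the strong consistency theorem of Ma, Couturier, Heritier and Marschner for penalized likelihood estimation of the proportional hazards model. The proof averages the square root of the likelihood ratio over a convex set. It needs no covering numbers, no maximal inequality and no law of large numbers. Read word for word, the original theorem is false, so we prove it with two conditions made explicit. The model must be identifiable, and uniform convergence of the hazard requires equicontinuity, which the original assumptions supply when the roughness penalty is used. Counterexamples show that neither condition can be omitted. The same argument shortens the route to asymptotic normality with active constraints when the covariates are bounded.
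\end{abstract}

\noindent\textbf{Keywords}: Interval censoring; Proportional hazards model; Penalized likelihood; Method of sieves; Strong consistency.

\section{Introduction}
Maximum penalized likelihood (MPL) methods for the proportional hazards model with interval censoring were developed by \citet{Joly98}, \citet{Cai03} and \citet{Ma19}, among others. Theorem 1 of the last paper states that the MPL estimates of the regression coefficients and of the baseline hazard are strongly consistent when the number of knots grows like $n^\upsilon$, $0<\upsilon<1$. Its Theorem 2 gives a normal limit for a fixed basis. In this paper we give a simpler proof of the first theorem, and we then use it for the second.

Existing consistency proofs for growing bases replace the parameter space by finitely many pieces and count them. \citet{Ma19} follow \citet{Xue04} in combining covering numbers with a maximal inequality of \citet{Pollard84}. Related arguments appear in \citet{Huang96} and \citet{Zhang10}, and in the general theory of \citet{Geman82} and \citet{Wong95}. The argument of \citet{Wald49} avoids the count, but it requires a fixed compact space on which the likelihood is upper semicontinuous. A general bounded penalty does not provide one.

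Our proof rests on one observation. Moving a parameter a fraction $\varepsilon$ of the way towards any other parameter lowers each likelihood contribution by at most a factor $e^{-K\varepsilon}$, whatever the type of censoring. The likelihood therefore cannot have a narrow peak, and its maximum is controlled by its average, whose expectation is easy to bound. The same observation handles the approximation error. No lower bound on the hazard or on the lengths of the censoring intervals is needed.

Two ideas are borrowed. Comparing a maximum with an average over a shrunken copy of a convex set is the device of \citet{Blum99} for the universal portfolio of \citet{Cover91}. The closest statistical use that we know is \citet{Lee24}, who obtain confidence sets in this way for Lipschitz log-likelihoods; \citet{Compton26} use such copies to bound the entropy of mixtures. Integrating the square root of a likelihood ratio against a prior comes from Bayesian asymptotics; see \citet{Walker01} and \citet{Zhang06}. Our contribution is to make these ideas work for the censored likelihood, whose logarithm is neither Lipschitz nor bounded, and to determine what they prove.

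The last point matters because the original statement cannot be proved exactly as written. Its assumptions do not imply identifiability, and even in an identifiable model an arbitrary bounded penalty does not give uniform convergence of the hazard. Assuming identifiability, we prove consistency of the regression coefficients and the cumulative hazard for every bounded penalty. We prove uniform consistency of the hazard for the roughness penalty, the only penalty that \citet{Ma19} specify. Both results hold for all $0<\upsilon<1$ and with no rate condition on the smoothing parameter beyond $\lambda/n\to0$.

Section \ref{sec:mpl} defines the model and the estimate. Section \ref{sec:asy} states the results, whose proofs are in the Appendices. Section \ref{sec:ex} contains the counterexamples and Section \ref{sec:conc} concludes.

\section{Maximum penalized likelihood formulation}\label{sec:mpl}
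Let $[a,b]$ be a fixed interval containing all finite observation times. A parameter is a pair $\tau=(\beta,h)$, where $\beta\in\mathbb R^p$ and $h\ge0$ is a bounded measurable baseline hazard on $[a,b]$. Put $H(t)=\int_a^t h$. Given a row vector $x$ of covariates, the survival function and density of the event time are
\[
 S_\tau(t|x)=\exp\{-H(t)e^{x\beta}\},\qquad g_\tau(t|x)=h(t)\exp\{x\beta-H(t)e^{x\beta}\}.
\]
An observation $w=(t^L,t^R,x)$ contributes to the likelihood the factor
\begin{equation}\label{f}
 f_\tau(w)=\begin{cases}
 g_\tau(t^L|x), & t^L=t^R \quad\text{(event time)},\\[2pt]
 \int_{t^L}^{t^R}g_\tau(t|x)\,dt, & t^L<t^R\le b \quad\text{(left or interval censoring)},\\[2pt]
 S_\tau(t^L|x), & t^R=\infty \quad\text{(right censoring)}.
 \end{cases}
\end{equation}
As in \citet{Ma19}, censoring is independent and (\ref{f}) is the density of an observation. Precisely, every $f_\tau$ is a probability density with respect to one $\sigma$-finite measure $\nu$, which carries the covariate and censoring distributions. The data $W_1,W_2,\ldots$ are i.i.d.\ with density $f_0=f_{\tau_0}$, where $\tau_0=(\beta_0,h_0)$ is the true parameter.

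The usual designs all arise as follows. Given $x$, and independently of the event time, divide the time axis into finitely many cells and keep some of the bounded cells under continuous watch. Record the event time if it falls in a watched cell, and record its cell otherwise. Then $\nu$ puts Lebesgue measure on the watched cells and unit mass on each other cell, averaged over $x$ and the division.

The baseline hazard is approximated by $\sum_{u=1}^m\theta_u\psi_u$, where $\theta_u\ge0$ and the $\psi_u\ge0$ are non-random basis functions that may change with $n$. The MPL estimate $\widehat\tau_n=(\widehat\beta,\widehat h_n)$ is any maximizer of
\[
 \Phi(\tau)=l(\tau)-\lambda J(h),\qquad l(\tau)=\sum_{i=1}^n\log f_\tau(W_i),
\]
over the set specified below. Here $\lambda\ge0$ and we write $\mu_n=\lambda/n$. The roughness penalty is $J(h)=\int_a^b h''(t)^2dt$, defined when $h'$ is absolutely continuous.

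\section{Asymptotic properties}\label{sec:asy}
\subsection{Basic formulation}
Let $B=[-C_1,C_1]^p$ contain $\beta_0$, and let $h_0$ be continuous with $0\le h_0\le C_2$, where $C_2>0$. Let $A_n$ be a set of functions $h=\sum_u\theta_u\psi_u$ satisfying $0\le h\le C_3$. The estimate is sought in $B\times A_n$. We measure its error first by the total variation distance
\[
 v(\tau)=\tfrac12\int|f_\tau-f_0|\,d\nu .
\]

\subsection{Consistency when $m\log n/n\to0$ and $\mu_n\to0$}
We use the following conditions.
\begin{enumerate}
\item[A1.] The covariates are bounded.
\item[A2.] The penalty is bounded: $\sup_n\sup_{h\in A_n}|J(h)|<\infty$.
\item[A3.] Each basis function is bounded on $[a,b]$.
\item[A4.] For each $\varepsilon\in(0,\frac12]$, the function $(1-\varepsilon)h_0+\varepsilon C_2$ is the uniform limit of a sequence $h_n\in A_n$.
\item[A5.] If $\tau=(\beta,h)$, $\beta\in B$ and $f_\tau=f_0$ $\nu$-almost everywhere, then $\beta=\beta_0$ and $H=H_0$.
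\end{enumerate}
Conditions A1--A4 follow from the assumptions with the same labels in \citet{Ma19}, whose proof also uses A2 uniformly in $n$. We ask for less in A2 and A4, which matters for the roughness penalty: it is not bounded over all smooth hazards.

Condition A5 is the added identifiability assumption. In the design of Section \ref{sec:mpl} it holds if $\mathrm{var}(x)$ is nonsingular, $H_0(b)>0$, and some cell end-point $c$ has support $[a,b]$ given $x$. Indeed, adding up the cells to the left of $c$ gives $H(c)e^{x\beta}=H_0(c)e^{x\beta_0}$ almost surely. By continuity, for almost every $x$ this identity holds at every point of $[a,b]$. Taking the point $b$ shows that $x(\beta-\beta_0)$ is almost surely constant, so $\beta=\beta_0$ and then $H=H_0$. The same reasoning applies if, given $x$, all of $[a,b]$ is watched with positive probability.

\begin{theo}\label{th1}
Suppose that A1--A5 hold, $m\log n/n\to0$ and $\mu_n\to0$. Then, almost surely,\\
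(1) $\|\widehat\beta-\beta_0\|\to0$ and $\sup_{[a,b]}|\widehat H_n-H_0|\to0$;\\
(2) $\sup_{[a,b]}|\widehat h_n-h_0|\to0$ if $J$ is the roughness penalty, and more generally whenever the sequence $(\widehat h_n)$ is equicontinuous.
\end{theo}
\underline{Proof:} See Appendix \ref{appA}. \qed\\[1ex]
The growth condition covers $m=O(n^\upsilon)$ for every $\upsilon<1$. The smoothing parameter may depend on the data, provided $\mu_n\to0$ almost surely. For continuous basis functions the equicontinuity in (2) is also necessary, because a uniformly convergent sequence of continuous functions on $[a,b]$ is equicontinuous.

With enough smoothing, the roughness need not be bounded in advance.

\begin{coro}\label{cor}
Let $J$ be the roughness penalty and suppose that A1, A3 and A5 hold. Suppose there are $h_n\in A_n$ and $\varepsilon_n>0$ with $0\le h_n-h_0\le\varepsilon_n$ and $J(h_n)=O(1)$. If $\mu_n\to0$ and $\varepsilon_n+m\log n/n=O(\mu_n)$, then all conclusions of Theorem \ref{th1} hold.
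\end{coro}
\underline{Proof:} See Appendix \ref{appA}. \qed

\subsection{Asymptotic normality when $m$ is fixed and $\mu_n=o(n^{-1/2})$}
Now fix the basis, write $\eta=(\theta^T,\beta^T)^T$, and let $\widehat\eta$ maximize $\Phi$ over a set $\Omega$. Let $U$ be the identity matrix of order $m+p$ with its first $q$ columns removed. The conditions are as follows.
\begin{enumerate}
\item[B1.] The data have density $f_{\eta_0}$, and A1 and A3 hold.
\item[B2.] $\Omega$ is a compact neighbourhood of $\eta_0$ relative to $[0,\infty)^m\times\mathbb R^p$, and no other point of $\Omega$ gives the same distribution as $\eta_0$.
\item[B3.] $J$ is continuously differentiable on $\Omega$.
\item[B4.] $\theta_{0u}=0$ exactly for $u\le q$, and $P(\widehat\theta_1=\cdots=\widehat\theta_q=0)\to1$.
\item[B5.] The expected negative Hessian $\I$ of $\log f_\eta(W)$ at $\eta_0$, taken in the last $m+p-q$ coordinates, is invertible.
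\end{enumerate}

\begin{theo}\label{th2}
Suppose that B1--B5 hold and $\mu_n=o(n^{-1/2})$. Then\\
(1) $\widehat\eta\to\eta_0$ almost surely;\\
(2) $\sqrt n(\widehat\eta-\eta_0)$ converges in distribution to $N(0,U\I^{-1}U^T)$.
\end{theo}
\underline{Proof:} See Appendix \ref{appB}. \qed\\[1ex]
If $G$ is the full information matrix, then $\I=U^TGU$. The covariance above is then the sandwich matrix of \citet{Ma19} in the limit $\mu_n\to0$. The uniqueness in B2 follows from their assumption that the expected log-likelihood has a unique maximum.

Condition B4 is our reading of their hypothesis of $q$ active constraints. If the active set keeps fluctuating, the limit is in general not normal \citep{Self87}. If it settles, their conclusion forces it to be the zero set of $\theta_0$. One inclusion follows from consistency, and the other holds because a nonnegative variable cannot have a nondegenerate centred normal limit. In one respect Theorem \ref{th2} falls short of their statement: we keep the covariates bounded, which they list only for the first theorem.

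\section{Counterexamples}\label{sec:ex}
In both examples $[a,b]=[0,1]$, $x=\pm1$ with equal probability, $J=0$ and $C_2=C_3=2$. The basis consists of the quadratic B-splines, which are rescaled third order M-splines. There are $\lfloor\sqrt n\rfloor$ interior knots with mesh tending to zero, and the coefficients range over $[0,2]$. These functions sum to one. Hence any continuous $h$ with values in $[0,2]$ is uniformly approximated by taking $\theta_u$ to be a value of $h$ on the support of $\psi_u$. All four assumptions of Theorem 1 of \citet{Ma19} therefore hold.

\paragraph{Identifiability cannot be omitted.}
Inspect each individual once, at time 1. The distribution of the data depends on $h_0$ only through $H_0(1)$, so no estimate is consistent both for $h_0(t)=1$ and for $h_0(t)=2t$. If $h_0=0$, the distribution does not depend on $\beta_0$ either.

\paragraph{Equicontinuity cannot be omitted.}
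Let $\beta_0=0$ and $h_0=1$. Observe events in $[0,1]$ exactly and censor the remaining individuals at 1, so that A5 holds. Place five consecutive interior knots in an interval $I_n$ of length $n^{-3}$. The probability that one of the first $n$ individuals has an event in $I_n$ is at most $n^{-2}$. By the Borel--Cantelli lemma, almost surely for all large $n$ none does, while at least one is censored at 1.

The two B-splines supported in $I_n$ then enter $l$ only through $-\sum_iH(t_i^L)e^{x_i\beta}$, which is strictly decreasing in their coefficients. Both estimated coefficients are therefore zero. No other basis function is positive at the middle knot, so $\widehat h_n$ vanishes there. Thus $\sup|\widehat h_n-h_0|\ge1$ for all large $n$, almost surely.

\medskip
Both examples contradict the first step of the proof in \citet{Ma19}, which bounds the distance between parameters by a multiple of the Hellinger distance. If that bound is granted as a hypothesis, their theorem follows from steps (1)--(3) of Appendix \ref{appA} alone. Steps (4) and (5) supply a valid substitute for it.

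\section{Conclusion}\label{sec:conc}
Strong consistency of the MPL estimate follows from a one-sided likelihood inequality and a comparison of volumes. The basis enters the probabilistic argument only through its dimension, and the censoring enters only through the fact that integration preserves inequalities. The penalty plays no part in the consistency of the regression coefficients or the cumulative hazard. Its role is to turn the latter into uniform consistency of the hazard.

\section*{Appendices}
\appendix
\section{Proof of Theorem \ref{th1}}\label{appA}
Put $C=\max(C_2,C_3)+1$. Let $\T$ be the convex set of pairs $(\beta,h)$ with $\beta\in B$, $h$ measurable and $0\le h\le C$. Let $\T_n$ consist of those pairs for which $h$ lies in the linear span of $\psi_1,\ldots,\psi_m$. Then $\T_n$ contains $B\times A_n$, and it is a compact convex set of dimension at most $m+p$.

\begin{enumerate}
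\item[(1)] \emph{There is a constant $K$ such that, for all $\tau,\sigma\in\T$ and $0\le\varepsilon\le\frac12$,}
\begin{equation}\label{one}
 f_{(1-\varepsilon)\tau+\varepsilon\sigma}\ \ge\ e^{-K\varepsilon}f_\tau .
\end{equation}
By A1, the quantities $x\beta$ and $H(t)$ are uniformly bounded on $\T$. They are linear in the parameter, so passing from $\tau$ to $(1-\varepsilon)\tau+\varepsilon\sigma$ changes them by at most a constant times $\varepsilon$. The same is then true of the exponents in $S_\tau$ and $g_\tau$. The remaining factor $h$ is replaced by a function which is at least $(1-\varepsilon)h\ge e^{-2\varepsilon}h$. So the inequality holds for $S$ and $g$, hence for integrals of $g$, and hence in all three cases of (\ref{f}).

\item[(2)] \emph{Almost surely, for all large $n$ and all $\tau\in\T_n$,}
\begin{equation}\label{unif}
 l(\tau)-l(\tau_0)\ \le\ -n\,v(\tau)^2+2(m+p+2)\log n .
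\end{equation}
Define
\[
 Z_n(\tau)=e^{n v(\tau)^2/2}\prod_{i=1}^n\sqrt{f_\tau(W_i)/f_0(W_i)} .
\]
The Cauchy--Schwarz inequality gives Le Cam's bound
\[
 \Big(\int\sqrt{f_\tau f_0}\,d\nu\Big)^2\le\int\min(f_\tau,f_0)\,d\nu\int\max(f_\tau,f_0)\,d\nu=1-v(\tau)^2\le e^{-v(\tau)^2},
\]
so $EZ_n(\tau)\le1$. Let $\overline Z_n$ be the average of $Z_n$ under the uniform distribution on $\T_n$. The integrand is jointly measurable, since $f_\tau(w)$ is continuous in $\tau\in\T_n$. By Tonelli's theorem $E\sum_n\overline Z_n/n^2<\infty$, and therefore $\overline Z_n=o(n^2)$ almost surely.

Now let $n\ge2$ and $\tau\in\T_n$, and take any $\tau'$ in the set $(1-\frac1n)\tau+\frac1n\T_n$. By (\ref{one}), $f_{\tau'}\ge e^{-K/n}f_\tau$. Consequently
\[
 |v(\tau')-v(\tau)|\le\tfrac12\int|f_\tau-f_{\tau'}|\,d\nu=\int(f_\tau-f_{\tau'})^+d\nu\le K/n .
\]
As $v\le1$, this gives $nv(\tau')^2\ge nv(\tau)^2-2K$, and so $Z_n(\tau')\ge e^{-3K/2}Z_n(\tau)$. The points $\tau'$ form a copy of $\T_n$ scaled by $1/n$. This copy lies in $\T_n$ by convexity and fills a fraction at least $n^{-(m+p)}$ of its volume. Hence
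\[
 Z_n(\tau)\le e^{3K/2}\,n^{m+p}\,\overline Z_n\qquad\text{for every }\tau\in\T_n .
\]
The right side is eventually at most $n^{m+p+2}$. Taking logarithms proves (\ref{unif}).

From here on we fix a sample path on which (\ref{unif}) holds.

\item[(3)] \emph{We have $v(\widehat\tau_n)\to0$.}
Fix $\varepsilon\in(0,\frac12]$, take $h_n$ from A4, and write $h_n=(1-\varepsilon)h_0+\varepsilon s_n$. Then $s_n\to C_2$ uniformly, so $0\le s_n\le C$ for large $n$. By (\ref{one}), $l(\beta_0,h_n)\ge l(\tau_0)-nK\varepsilon$. Combining this with $\Phi(\widehat\tau_n)\ge\Phi(\beta_0,h_n)$ and (\ref{unif}) yields
\begin{equation}\label{basic}
 v(\widehat\tau_n)^2+\mu_nJ(\widehat h_n)\ \le\ K\varepsilon+\mu_nJ(h_n)+2(m+p+2)\frac{\log n}{n}.
\end{equation}
By A2, $\limsup v(\widehat\tau_n)^2\le K\varepsilon$, and $\varepsilon$ is arbitrary.

\item[(4)] \emph{We have $\widehat\beta\to\beta_0$ and $\widehat H_n\to H_0$ uniformly.}
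Every subsequence has a further subsequence along which $\widehat\beta\to\beta\in B$, $\widehat h_n\to h$ weakly in $L^2[a,b]$ with $0\le h\le C$, and, by step (3), $f_{\widehat\tau_n}\to f_0$ $\nu$-almost everywhere. Along it $\widehat H_n\to H$ pointwise, and hence uniformly because these functions are $C$-Lipschitz. By bounded convergence, $h(t)=\lim\widehat h_n(t)$ for almost every $t$ at which the limit exists. Change $h$ on a null set so that this holds at every such $t$, and put $\tau=(\beta,h)$.

Take any $w$ with $f_{\widehat\tau_n}(w)\to f_0(w)$. If $w$ is censored, its contribution is a continuous function of $(\beta,H)$, so the limit is $f_\tau(w)$. If $w$ is an event at time $t$, its contribution is $\widehat h_n(t)$ times a factor converging to $e^{x\beta}S_\tau(t|x)>0$. Then $\widehat h_n(t)$ converges, necessarily to $h(t)$, and the limit is again $f_\tau(w)$. Thus $f_\tau=f_0$ almost everywhere, and A5 gives $\beta=\beta_0$ and $H=H_0$. This proves part (1).

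\item[(5)] \emph{Part (2) holds.}
If $(\widehat h_n)$ is equicontinuous, then by the Arzel\`a--Ascoli theorem every subsequence has a further subsequence that converges uniformly. By step (4) its continuous limit has indefinite integral $H_0$, so it equals $h_0$.

Finally let $J$ be the roughness penalty. If $0\le h\le C$, then $|h'|\le C/(b-a)$ at some point, by the mean value theorem. The Cauchy--Schwarz inequality then gives
\[
 \sup_{[a,b]}|h'|\le C/(b-a)+\sqrt{(b-a)J(h)} .
\]
Since $J(\widehat h_n)$ is bounded by A2, the sequence $(\widehat h_n)$ is equicontinuous. \qed
\end{enumerate}

For Corollary \ref{cor}, write $h_n=(1-\varepsilon_n)h_0+\varepsilon_ns_n$, where $s_n=h_0+(h_n-h_0)/\varepsilon_n$ takes values in $[0,C]$. Then (\ref{basic}) holds with $\varepsilon=\varepsilon_n$ for large $n$, and its right side is $O(\mu_n)$. Hence $v(\widehat\tau_n)\to0$ and $J(\widehat h_n)=O(1)$, which is all that steps (4) and (5) take from A2 and A4. \qed

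\section{Proof of Theorem \ref{th2}}\label{appB}
Steps (1) and (2) above use only A1 and A3. Choose $B$ and $C$ so large that $\T_n$ contains every parameter given by $\Omega$. From (\ref{unif}), $\Phi(\widehat\eta)\ge\Phi(\eta_0)$ and the boundedness of $J$ on $\Omega$, we get $v(\widehat\eta)\to0$ almost surely. Any limit point $\eta$ of $\widehat\eta$ has $v(\eta)=0$ by Fatou's lemma, so it equals $\eta_0$ by B2. This proves part (1).

For part (2), restrict attention to parameters $\eta=U\chi$, and write $\eta_0=U\chi_0$. For these parameters
\[
 g_\eta(t|x)=\sum_{u>q}\psi_u(t)\exp\{\log\theta_u+x\beta-H(t)e^{x\beta}\}.
\]
Since $\theta_{0u}>0$ for $u>q$, on a small ball $N$ about $\chi_0$ these exponents and their $\chi$-derivatives up to order three are bounded uniformly in $(t,x)$. The same is true of the exponent of $S_\eta$. Hence there is a constant $K'$ such that, on $N$,
\[
 f_0/K'\le f_\eta\le K'f_0,\qquad |Df_\eta|\le K'f_0
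\]
for every partial derivative $D$ in $\chi$ of order at most three. As in step (1), these bounds hold for $g$ and $S$ and are preserved by integration in $t$.

It follows that $\log f_\eta(W)$ has bounded derivatives of orders one to three on $N$, and that $\int f_\eta\,d\nu=1$ may be differentiated twice under the integral sign. So the score at $\chi_0$ has mean zero and covariance $\I$.

The classical expansion of \citet{Cramer46} now applies. With probability tending to one, $\widehat\eta=U\widehat\chi$ with $\widehat\chi$ interior to $N$, by B4 and part (1). On this event $\partial\Phi/\partial\chi$ vanishes at $\widehat\chi$. The bound on the third derivatives and the law of large numbers for the Hessian at $\chi_0$ give
\[
 \{\I+o_P(1)\}\sqrt n\,(\widehat\chi-\chi_0)=\frac1{\sqrt n}\frac{\partial l}{\partial\chi}(\chi_0)-\sqrt n\,\mu_n\frac{\partial J}{\partial\chi}(\widehat\chi).
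\]
The last term tends to zero, and the first term on the right converges in distribution to $N(0,\I)$. Multiplying by $U\I^{-1}$ and using Slutsky's lemma completes the proof. \qed

\end{document}
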